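# Anchor Actions in Unstable Environments: Limits of Reward Recovery in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep PQR recovers a reward function from demonstrations when the reward of one anchor action, such as doing nothing, is known. We determine how far this guarantee extends in linear-Gaussian control. Suppose that the unknown part of the reward grows at most like a power $p\in[0,2]$. Let $\gamma$ be the discount factor and $\rho$ the spectral radius of the modes that the anchors cannot steer. We prove that the reward is identified if and only if $\gamma\rho^p<1$. Otherwise an infinite-dimensional family of rewards has the same policy and the same anchor values. A system with $d$ state variables can require $d+1$ anchors. We then bound the minimax error from $n$ demonstrations on both sides. The error is polynomial in $1/n$ when $\rho<1$. It is $\exp(-\Theta((\log n)^{1/(2J)}))$ when $\rho=1$, where $J$ is a Jordan block size. It is only logarithmic when $\rho>1$, and there we find its exact order. The lower bounds hold for known transitions and smooth, strongly concave rewards.

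## 1 Introduction

Inverse reinforcement learning (IRL) infers the reward of an agent from its decisions. The policy determines the reward only up to potential shaping (Ng et al., 1999), so further information is needed. Geng et al. (2020) supply it through an ***anchor action*** whose reward is known in every state. Their Policy-$Q$-Reward (PQR) method has two guarantees. Their Theorem 1 says that the policy, the transitions and one anchor determine the reward. Their Theorem 2 bounds the estimation error by the policy error, an iteration error and generalization terms with a factor $n^{-1/2}$.

The first guarantee comes from a fixed-point argument among bounded functions. The second assumes bounded rewards, a uniformly accurate log-policy and a concentrability condition. These hypotheses exclude the linear-quadratic regulator, the basic model of continuous control. One might expect a weighted norm to remove the restriction. We show that it cannot be removed in general.

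The reason is that PQR evaluates the plan of playing the anchor forever. An agent who balances a pendulum keeps the state small, while doing nothing lets it escape. Along the escaping paths, the anchor equation can have additional solutions, which economists call ***bubbles***. Even when bubbles are excluded, the reward near the origin depends on behavior in states that the agent almost never visits.

We make two contributions:

- We give a necessary and sufficient condition for a set of anchors to identify the reward, and the exact number of anchors required (Theorem 1 and Corollary 1).
- We prove lower bounds for every estimator, with matching upper bounds (Theorem 2). Polynomial convergence is possible exactly when the anchors can steer every mode that is not strictly stable. This remains true when the unknown part of the reward is bounded.

## 2 Linear-Gaussian Energy-Based Modeling

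States lie in $\mathbb R^d$ and actions in $\mathbb R^k$. The transition is
$$S_{t+1}=FS_t+BA_t+W_t,\qquad W_t\sim N(0,\Sigma)\ \text{i.i.d.},\quad \Sigma\succ0 .$$
We assume that $(F,B)$ is controllable, meaning that $[B,FB,\dots,F^{d-1}B]$ has rank $d$. In particular, some matrix $K$ makes $F+BK$ stable, that is, of spectral radius below one.

Write $z=(s,a)$, $Z_t=(S_t,A_t)$ and $\langle x\rangle=1+|x|$. For a function $\phi$ of the state, let
$$P\phi(s,a)=P_a\phi(s)=\mathbb E\,\phi(Fs+Ba+W).$$

A reward $r$ is ***admissible*** if it is continuous and, for some $c_0,C_0>0$,
$$-C_0\langle z\rangle^2\le r(z)\le C_0-c_0|z|^2 .$$
A policy $\mu(s,a)$ is a conditional density of the action. The agent solves the entropy-augmented problem of Geng et al. (2020):
$$V_r(s)=\sup_\mu V_r^\mu(s),\qquad V_r^\mu(s)=\sum_{t\ge0}\gamma^t\,\mathbb E_s^\mu\big[r(Z_t)-\log\mu(Z_t)\big].$$
Here $\gamma\in(0,1)$. The known entropy weight has been set to one by rescaling $r$.

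The next lemma collects facts that are standard for bounded rewards (Haarnoja et al., 2017; Cao et al., 2021). Unboundedness matters here, so we prove them in Section A of the Supplements.

**Lemma 1.** *Let $r$ and $r'$ be admissible. The constants $C$ below depend only on the environment, $\gamma$ and the admissibility constants.*

*(a) $V_r$ is continuous and $-C\langle s\rangle^2\le V_r\le C$. It is the only function with bounds of this form that solves $V=\log\int e^{r+\gamma PV}da$. The optimal policy $\pi_r$ is given by*
$$r=\log\pi_r+V_r-\gamma PV_r. \tag{1}$$

*(b) If $V_r^\mu(s)>-\infty$, then*
$$V_r(s)-V_r^\mu(s)=\sum_t\gamma^t\,\mathbb E^\mu_s\,\mathrm{KL}\big(\mu(S_t,\cdot)\,\|\,\pi_r(S_t,\cdot)\big).$$

*(c) $\pi_{r'}=\pi_r$ if and only if $r'-r=\phi-\gamma P\phi$ for a measurable $\phi=O(\langle s\rangle^2)$.*

*(d) If $|r'-r|\le\kappa\langle z\rangle^p$ with $p\in[0,2]$, then $|V_{r'}-V_r|\le C\kappa\langle s\rangle^p$.*

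## 3 Related Models

### 3.1 Inverse Reinforcement Learning

The closest extension of PQR is due to van der Laan et al. (2025a). They replace the anchor by a known average of the reward under a reference policy. They prove identification among bounded functions, and finite-sample bounds under a coverage assumption. Van der Laan et al. (2025b) obtain root-$n$ inference for smooth functionals of bounded rewards, with densities bounded above and below. Kang et al. (2025) combine an anchor with empirical risk minimization.

Schlaginhaufen and Kamgarpour (2026) prove a local minimax lower bound of parametric order for finite-dimensional reward classes. Inverse problems for quadratic rewards go back to Kalman (1964), and Cao et al. (2021) treat an entropy-regularized version. In off-policy evaluation with observed rewards, weak overlap leads to slower polynomial rates (Hu and Wager, 2023; Mehrabi and Wager, 2024). To our knowledge, the identification threshold, the anchor count and the subpolynomial rates below are new.

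### 3.2 Dynamic Discrete Choice and Bubbles

Identification through a reference action originates in dynamic discrete choice (Hotz and Miller, 1993; Magnac and Thesmar, 2002). We use three ideas from economics and control:

- Discounted expectation equations can have explosive solutions (Blanchard and Kahn, 1980). Our counterexample is an additive-noise relative of the power-law intrinsic bubbles of Froot and Obstfeld (1991).
- Our upper bound compares action sequences that lead to the same state distribution. This is the finite dependence of Arcidiacono and Miller (2011).
- Counting anchors uses the eigenvector test for controllability (Hautus, 1969).

## 4 Anchor Actions and Bubbles

### 4.1 Anchor-Action Assumption

**Assumption 1.** *The functions $r(\cdot,a_j)$ are known for given actions $a_0=0,a_1,\dots,a_m$.*

The case $m=0$ is the assumption of Geng et al. (2020), with doing nothing as the anchor.

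**Definition 1.** *Let*
$$\mathcal C=\operatorname{span}\{F^iBa_j:\ 0\le i<d,\ 0\le j\le m\},\qquad \mathcal N=\mathcal C^\perp .$$
*By the Cayley–Hamilton theorem, $F\mathcal C\subseteq\mathcal C$ and $F^\top\mathcal N\subseteq\mathcal N$. Let $\rho$ be the spectral radius of $F^\top$ on $\mathcal N$, with $\rho=0$ if $\mathcal N=\{0\}$. For $\rho\ge1$, let $J$ be the largest size of a Jordan block of this restriction with an eigenvalue of modulus $\rho$. For $\rho>1$, let*
$$\theta=\frac{\log(1/\gamma)}{\log\rho}.$$

With one anchor, $\rho$ is the spectral radius of $F$. We use the convention $0^0=1$.

### 4.2 Bubbles

By Lemma 1(c), two rewards with the same policy and anchor values differ by $\phi-\gamma P\phi$, where
$$\phi=\gamma P_{a_j}\phi,\qquad j=0,\dots,m. \tag{2}$$
We call a nonzero solution of (2) a bubble. No bounded bubble exists, and this is why PQR identifies bounded rewards.

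Consider the scalar system $s'=\lambda s+a+W$ with $\lambda>1$, unit noise variance and one anchor. Comparing leading coefficients shows that a polynomial bubble of degree at most two requires $\gamma\lambda=1$ or $\gamma\lambda^2=1$. An analysis confined to quadratic models would therefore suggest that failure is exceptional. However, for every $\lambda>1$,
$$\phi(s)=\mathbb E\,|s+X|^\theta,\qquad X\sim N\big(0,(\lambda^2-1)^{-1}\big), \tag{3}$$
is a bubble. Indeed, $\gamma\lambda^\theta=1$, and $(W+X)/\lambda$ has the law of $X$.

## 5 Theoretical Analysis

We first suppose that the policy is known exactly, and then that it must be estimated. The transitions are known in both cases. The proofs are in Sections B and C of the Supplements.

### 5.1 Identification with a Known Policy

**Theorem 1.** *Let $p\in[0,2]$ and let $r$ be any admissible reward.*

*(i) Suppose $\gamma\rho^p<1$. If $r'$ is admissible, $r'-r=O(\langle z\rangle^p)$, and $r'$ has the same policy and anchor values as $r$, then $r'=r$.*

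*(ii) Suppose $\gamma\rho^p\ge1$, so that $\rho>1$ and $\theta\le p$. There is an infinite-dimensional vector space $\mathcal H$ of real-analytic functions with the following properties. Each $h\in\mathcal H$ is $O(\langle z\rangle^\theta)$, has a bounded Hessian and vanishes at every anchor. Moreover, $\pi_{r+h}=\pi_r$ whenever $r+h$ is admissible.*

When $\theta<2$, every such $r+h$ is admissible. When $\theta=2$, this holds after multiplying $h$ by a small constant. Thus identification fails at every admissible reward, including every negative definite quadratic.

**Corollary 1.** *The least number of anchors, counting $a_0$, for which the conclusion of Theorem 1(i) holds is*
$$1+\max\big\{\dim\ker(F-\lambda I):\ \lambda\in\mathbb C,\ \gamma|\lambda|^p\ge1\big\},$$
*where an empty maximum is zero. Almost every choice of that many anchors works.*

**Remark 1.** Averaging over actions does not repair a single anchor. Suppose that we know only $\int r(s,a)\,\nu(da)$ for a fixed distribution $\nu$ with finite second moment. This is a state-independent normalization of the kind studied by van der Laan et al. (2025a). Identification still fails whenever $F$ has an eigenvalue with $\gamma|\lambda|^p\ge1$.

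### 5.2 Minimax Error with an Estimated Policy

We work in an arbitrarily small neighborhood of a regulator.

**Assumption 2.** *The reference reward is $r_0(z)=-z^\top Mz$ with $M\succ0$. Its policy is Gaussian with constant covariance and mean $Ks$, and $F+BK$ is stable.*

Every controllable system has such a reward (Lemma 4). Fix $p\in[0,2]$ and $0<\delta\le\lambda_{\min}(M)/4$, and define
$$\mathcal R_p=\big\{r_0+h:\ h\in C^2,\ |h|\le\delta\langle z\rangle^p,\ \|\nabla^2h\|\le\delta,\ h(\cdot,a_j)=0\text{ for all }j\big\}.$$
These rewards are strongly concave and admissible with common constants. They all have the same anchor values.

The data are $n$ independent demonstrations of a fixed length $T\ge1$. Each starts from $S_0\sim N(0,I)$ and follows $\pi_r$. Let $\mathbb B$ be the unit ball of $\mathbb R^{d+k}$. For any $q\in[1,\infty]$, set
$$\mathcal M_n=\inf_{\hat r}\ \sup_{r\in\mathcal R_p}\ \mathbb E_r\|\hat r-r\|_{L^q(\mathbb B)},$$
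where the infimum is over all estimators.

**Theorem 2.** *Under Assumptions 1 and 2, as $n\to\infty$,*
$$\mathcal M_n=\begin{cases}
n^{-\Theta(1)}, & \rho<1,\\[3pt]
\exp\!\big(-\Theta\big((\log n)^{1/(2J)}\big)\big), & \rho=1,\\[3pt]
\Theta\Big((\log n)^{-(\theta-p)/2}\,(\log\log n)^{(J-1)\theta}\Big), & \rho>1,\ p<\theta,\\[3pt]
\Theta(1), & \rho>1,\ p\ge\theta .
\end{cases}$$
*The implied constants depend on the fixed problem parameters. The lower bounds also hold for a single demonstration of length $n$.*

By (1), the density of $Z_0$ is bounded below on $\mathbb B$, uniformly over $\mathcal R_p$. The lower bounds for $q=1$ therefore apply to the mean absolute error under the data distribution, which is the loss used by Geng et al. (2020). When $\rho\ge1$, no choice of policy estimator, network or iteration scheme gives a polynomial rate.

The lower bound adds a penalty on distant states, which the agent already avoids, so the demonstrations barely change. We then shape the reward to restore its anchor values. The shaping carries the penalty back along the do-nothing dynamics and changes the reward near the origin.

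The upper bound shows that the error in the value function is nearly periodic along $\mathcal C$. We can then fold the do-nothing trajectory back into a bounded cell in those directions, so that it escapes only along $\mathcal N$.

## 6 Examples

**A scalar unstable system.** Take $s'=\lambda s+a+W$ with one anchor and $\gamma=0.99$. For $p=2$, identification fails once $\lambda\ge\gamma^{-1/2}\approx1.005$. For $p=0$, the reward is always identified. However, for $\lambda>1$, accuracy $\varepsilon$ requires $\exp(\Theta(\varepsilon^{-2/\theta}))$ demonstrations, and $2/\theta\approx19$ when $\lambda=1.1$. Any second anchor gives $\rho=0$ and a polynomial rate.

**Transfer.** The ambiguity affects predictions in a new environment. Suppose $\gamma\lambda^2>1$. The bubble (3) gives $h(s,a)=\phi(s)-\phi(s+a/\lambda)$. Change the dynamics to $s'=\lambda s+\beta a+W$ with $\beta\notin\{0,1\}$. Then $r$ and $r+h$ have different policies.

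Otherwise, Lemma 1(c) and $h(s,0)=0$ would give $h(s,a)=u(s)-u(s+\beta a/\lambda)$ for a smooth $u$. Differentiating in $a$ gives $\phi'(s+a/\lambda)=\beta u'(s+\beta a/\lambda)$. The two arguments vary independently, so $\phi'$ is constant. This is impossible, since $\phi$ is even and unbounded.

**A point mass.** For the double integrator, $F=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and $B=(0,1)^\top$. One anchor identifies the reward, but the minimax error is $\exp(-\Theta((\log n)^{1/4}))$ for every discount factor.

**Identical growing markets.** Let $F=\lambda I_d$ and $B=I_d$, with $\gamma|\lambda|^p\ge1$. Exactly $d+1$ anchors are needed. Any collection of anchors lying in a proper linear subspace fails.

## 7 Conclusions

In linear-Gaussian control, the value of a set of anchors is determined by the modes that it cannot steer. One do-nothing anchor gives polynomial rates if and only if the uncontrolled system is strictly stable. It does not identify the reward once $\gamma\rho^p\ge1$.

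We have not determined the polynomial exponent for $\rho<1$, or the constant in the exponent for $\rho=1$. Our estimator uses the known transitions and is not claimed to be computationally efficient. Our rewards penalize large states, so their anchor values are known but not identically zero.

# Supplements

Positive constants $c,C$ may change from line to line. They never depend on $n$, $t$, $L$, $\varepsilon$ or the particular member of $\mathcal R_p$. We fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$.

## A Proof of Lemma 1

Since $\log x\le x$, every policy satisfies
$$\mu\,(r-\log\mu)\le-\tfrac{c_0}{2}|z|^2\mu+e^{C_0-c_0|a|^2/2}.$$
Hence $V_r^\mu$ is well defined in $[-\infty,\infty)$, and
$$V_r^\mu(s)\le C-c\sum_t\gamma^t\,\mathbb E_s^\mu|Z_t|^2. \tag{4}$$
If $V_r^\mu(s)$ is finite, the sum in (4) is finite. For every $\phi=O(\langle s\rangle^2)$, telescoping then gives
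$$\sum_t\gamma^t\,\mathbb E_s^\mu(\phi-\gamma P\phi)(Z_t)=\phi(s). \tag{5}$$

**Parts (a) and (b).** The operator $\mathcal Tf=\log\int e^{r+\gamma Pf}da$ is monotone, and $\mathcal TU\le U$ for a large constant $U\ge0$. Let $\mu_0(s,\cdot)$ be $N(Ks,I)$ with $F+BK$ stable. Applying Jensen's inequality with $\mu_0$ at each step gives
$$\mathcal T^NU(s)\ge\sum_{t<N}\gamma^t\,\mathbb E_s^{\mu_0}(r-\log\mu_0)(Z_t)\ge-C\langle s\rangle^2 .$$
By dominated convergence, $\mathcal T^NU$ decreases to a fixed point with the stated bounds.

Let $V$ be any fixed point with such bounds. Gaussian convolution makes $PV$ continuous, so $V=\mathcal TV$ is continuous. The function $\pi=e^{r+\gamma PV-V}$ is a policy, and $\pi\le\exp(C\langle s\rangle^2-c_0|a|^2)$. Splitting the integral at $|a|^2=2C\langle s\rangle^2/c_0$ shows that $\int|a|^2\pi\,da\le C\langle s\rangle^2$. Each $Z_t$ therefore has a finite second moment under $\pi$, and
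$$\sum_{t<N}\gamma^t\,\mathbb E_s^\pi(r-\log\pi)(Z_t)=V(s)-\gamma^N\mathbb E^\pi_sV(S_N)\ge V(s)-C\gamma^N .$$
Thus $V_r^\pi\ge V$.

For any $\mu$ with finite value, substitute $r=\log\pi+V-\gamma PV$ and use (5). This gives the identity in (b), with $V$ and $\pi$ in place of $V_r$ and $\pi_r$. Hence $V_r^\mu\le V$. It follows that $V=V_r$ and that $\pi$ is optimal.

**Part (c).** If the policies agree, subtract the two versions of (1). Conversely, suppose that $r'-r=\phi-\gamma P\phi$. If $\mu$ has finite value for either reward, (5) gives $V_{r'}^\mu=V_r^\mu+\phi$. Hence $V_{r'}=V_r+\phi$, and (1) gives $\pi_{r'}=\pi_r$.

**Part (d).** By (4) and (a), $\sum_t\gamma^t\,\mathbb E_s^{\pi_{r'}}\langle Z_t\rangle^2\le C\langle s\rangle^2$. Jensen's inequality gives
$$V_{r'}(s)-V_r(s)\le V_{r'}^{\pi_{r'}}(s)-V_r^{\pi_{r'}}(s)\le\kappa\sum_t\gamma^t\,\mathbb E_s^{\pi_{r'}}\langle Z_t\rangle^p\le C\kappa\langle s\rangle^p .$$
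Exchange $r$ and $r'$ to finish. ∎

## B Theoretical Results for Theorem 1

Let $\Pi$ be the orthogonal projection onto $\mathcal N$. Define
$$\sigma_t^2=1+\sum_{i=0}^t\|\Pi F^i\|^2,\qquad \Psi(x)=\sum_{t\ge0}\gamma^t\sigma_t^p\,e^{-x/\sigma_t^2}.$$
The norm $\|\Pi F^i\|$ equals the norm of $(F^\top)^i$ on $\mathcal N$. Therefore $\gamma\rho^p<1$ implies $\Psi(0)<\infty$, and then $\Psi(x)\to0$ as $x\to\infty$. Also, $\Psi(x)\ge e^{-x}$.

### B.1 Auxiliary Lemmas for Theorem 1

**Lemma 2 (Stability).** *Suppose $\gamma\rho^p<1$, and fix $\kappa,R>0$. There are $c,C,L_0$ such that the following holds for all $L\ge L_0$ and $\varepsilon\ge0$. Let $\phi$ be measurable with $|\phi|\le\kappa\langle s\rangle^p$. Suppose that $e_j:=\phi-\gamma P_{a_j}\phi$ satisfies $|e_j(s)|\le\varepsilon$ for all $|s|\le L$ and all $j$. Then*
$$\sup_{|z|\le R}|\phi-\gamma P\phi|(z)\le C\big(L\varepsilon+\Psi(cL^2)\big).$$

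*Proof.* Note that $|e_j|\le C\langle s\rangle^p$ everywhere.

**Step 1: approximate periods.** Let $N=2d$. The decreasing chain of subspaces $F^i\mathcal C$ is constant from $i=d$ on. So $F^N$ maps $\mathcal C$ onto $F^d\mathcal C$, which is spanned by the vectors $F^lBa_j$ with $d\le l<N$. Consequently, $\mathcal C$ has a basis $(u_i)$ in which each vector satisfies
$$F^Nu_i=F^lBa_j\quad\text{for some }l<N\text{ and some }j. \tag{6}$$
The choice $j=0$ covers the basis vectors in the kernel of $F^N$.

Play any fixed sequence of anchors $a_{j_0},\dots,a_{j_{N-1}}$ from the state $s$. Then
$$\phi(s)=\gamma^N\mathbb E\phi(S_N)+\sum_{t<N}\gamma^t\,\mathbb Ee_{j_t}(S_t).$$
Choose $c_1<1$ small and $L_0$ large. If $|s|\le c_1L$, each $S_t$ with $t<N$ is Gaussian, with bounded covariance and mean of norm at most $L/2$. The last sum is therefore at most $C\varepsilon'$ in absolute value, where $\varepsilon'=\varepsilon+e^{-cL^2}$.

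Now compare two plans. The first starts at $s+u_i$ and always plays $0$. The second starts at $s$, plays $a_j$ at time $N-1-l$, and otherwise plays $0$. By (6), they give the same law of $S_N$. Hence
$$|\phi(s+u_i)-\phi(s)|\le C\varepsilon'\qquad\text{if }|s|,\ |s+u_i|\le c_1L. \tag{7}$$

**Step 2: folding.** Write $s=\Pi s+\sum_ix_iu_i$, and set $[s]=s-\sum_i\lfloor x_i\rfloor u_i$. Then $\Pi[s]=\Pi s$ and $|[s]|\le|\Pi s|+C$. One can move from $s$ to $[s]$ in at most $C\langle s\rangle$ steps of the form $\pm u_i$, staying in the ball of radius $C\langle s\rangle$.

Define
$$\Delta(s)=\phi(s)-\gamma\,\mathbb E\phi(F[s]+W)=\phi(s)-\phi([s])+e_0([s]).$$
Apply (7) along the path when $|s|\le c_2L$, for a small $c_2$, and use the growth bound otherwise. This gives
$$|\Delta(s)|\le CL\varepsilon'+C\langle s\rangle^p\,\mathbf 1\{|s|>c_2L\}. \tag{8}$$

**Step 3: the folded chain.** Fix $|(s,a)|\le R$. Let $Y_0$ be either $s$ or $Fs+Ba+W$, and let $Y_{t+1}=F[Y_t]+W_t$ with fresh noise. Since $\Pi F=\Pi F\Pi$, folding does not affect the projection:
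$$\Pi Y_t=\Pi F^tY_0+\sum_{i<t}\Pi F^{t-1-i}W_i .$$
This vector is Gaussian with second moment at most $C\sigma_t^2$. Moreover, $|Y_{t+1}|\le C(1+|\Pi Y_t|+|W_t|)$. It follows that $\mathbb E\exp(c|Y_t|^2/\sigma_t^2)\le C$ for all $t$. Therefore
$$\gamma^t\,\mathbb E|\phi(Y_t)|\le C\gamma^t\sigma_t^p\to0,\qquad \mathbb E\big[\langle Y_t\rangle^p\mathbf 1\{|Y_t|>c_2L\}\big]\le C\sigma_t^pe^{-cL^2/\sigma_t^2}.$$
The first fact gives $\mathbb E\phi(Y_0)=\sum_t\gamma^t\,\mathbb E\Delta(Y_t)$. The second fact and (8) bound the absolute value of this sum by $C(L\varepsilon'+\Psi(cL^2))$. The term $Le^{-cL^2}$ is absorbed into $\Psi$ after decreasing $c$. The two choices of $Y_0$ bound $\phi(s)$ and $P\phi(s,a)$, respectively. ∎

**Lemma 3 (Smoothing).** *Let $\beta\in[0,2]$. Let $f$ be a real function on $\mathbb R$ or $\mathbb R^2$ with $f(0)=0$. Suppose that $f$ is $C^2$ away from zero, with $\|\nabla^if(x)\|\le\kappa|x|^{\beta-i}$ for $i=0,1,2$. Let $A$ be a nonzero linear map from $\mathbb R^d$ into the domain of $f$. Let $X$ be square-integrable and independent of $W$. Then the Hessian of $y\mapsto\mathbb Ef(A(y+W)+X)$ has norm at most $C\kappa\|A\|^\beta$, where $C$ depends only on $\Sigma$ and $\chi$.*

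*Proof.* Put $u=\|A\|$, $f_2(x)=f(x)\chi(|x|/u)$ and $f_1=f-f_2$. Then $|f_1|\le C\kappa u^\beta$ and $\|\nabla^2f_2\|\le C\kappa u^{\beta-2}$. For $f_1$, place both derivatives on the density of $W$, whose Hessian is integrable. For $f_2$, differentiate directly, which contributes a factor $u^2$. ∎

### B.2 Proof of Theorem 1

**Part (i).** Let $\phi=V_{r'}-V_r$. By Lemma 1, $\phi=O(\langle s\rangle^p)$ and $r'-r=\phi-\gamma P\phi$. The anchor values agree, so every $e_j$ vanishes. Apply Lemma 2 with $\varepsilon=0$ and let $L\to\infty$. This gives $r'=r$ on every ball.

**Part (ii).** Choose a nonzero $v$ in the complexification of $\mathcal N$ with $v^\top F=\lambda v^\top$ and $|\lambda|=\rho$. Then $v^\top Ba_j=0$ for all $j$. Controllability gives $v^\top B\ne0$.

For a smooth real function $\omega$ of period one, define on $\mathbb C\cong\mathbb R^2$
$$f(x)=|x|^\theta\,\omega\!\left(\frac{\log|x|}{\log\rho}\right),\qquad f(0)=0 .$$
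Then $\gamma f(\lambda x)=f(x)$. Set
$$X=\sum_{t\ge1}\lambda^{-t}v^\top W_t,\qquad \phi(s)=\mathbb Ef(v^\top s+X).$$
For $W$ independent of $X$, the variable $\lambda^{-1}(v^\top W+X)$ has the law of $X$. Hence
$$\gamma P_{a_j}\phi(s)=\gamma\,\mathbb Ef(\lambda v^\top s+v^\top W+X)=\phi(s).$$

Let $\psi(y)=\mathbb E\phi(y+W)$ and
$$h_\omega(s,a)=(\phi-\gamma P\phi)(s,a)=\gamma\big[\psi(Fs)-\psi(Fs+Ba)\big].$$
This function vanishes at the anchors and is $O(\langle z\rangle^\theta)$. It is real-analytic, because $\psi$ is a Gaussian convolution of a function of polynomial growth. Its Hessian is bounded by Lemma 3. Lemma 1(c) shows that adding it preserves the policy.

It remains to show that the linear map $\omega\mapsto h_\omega$ is injective. Since $f(\rho x)=\rho^\theta f(x)$, dominated convergence gives
$$\rho^{-i\theta}h_\omega(0,\rho^ia)\to-\gamma f(v^\top Ba)\qquad\text{as the integer }i\to\infty. \tag{9}$$
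As $a$ varies, $|v^\top Ba|$ takes every positive value. So $h_\omega=0$ forces $\omega=0$. Let $\mathcal H$ be the set of all $h_\omega$. ∎

### B.3 Proofs of Corollary 1 and Remark 1

For an eigenvalue $\lambda$ of $F$, let the rows of $E_\lambda$ be a basis of its left eigenspace. The number of rows is $d_\lambda=\dim\ker(F-\lambda I)$. A left eigenvector $v$ belongs to the complexification of $\mathcal N$ exactly when $v^\top Ba_j=0$ for all $j$. Thus $\gamma\rho^p<1$ if and only if $E_\lambda B[a_1,\dots,a_m]$ has rank $d_\lambda$ for every eigenvalue with $\gamma|\lambda|^p\ge1$.

This requires $m\ge d_\lambda$ for each such $\lambda$. Conversely, controllability implies that $E_\lambda B$ has rank $d_\lambda$. If $m\ge d_\lambda$, suitable coordinate vectors $a_j$ make one maximal minor nonzero. That minor is a nonzero polynomial in the real entries of the anchors, so it is nonzero almost everywhere. There are finitely many eigenvalues, and Corollary 1 follows.

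For Remark 1, take any left eigenvector with $\gamma|\lambda|^p\ge1$, and use $|\lambda|$ in place of $\rho$ in the construction above. In the definition of $X$, replace $W_t$ by $BA_t+W_t$ with independent $A_t\sim\nu$. The same calculation gives $\phi=\gamma\int P_a\phi\,\nu(da)$. Hence $\phi-\gamma P\phi$ has zero $\nu$-average, and it is nonzero for $\omega\ne0$ by (9). Adding a small multiple of it preserves admissibility and the policy. ∎

## C Theoretical Results for Theorem 2

Let $D=d+k$. For $\rho\ge1$, put $b_t=(1+t)^{J-1}\rho^t$. The Jordan form gives $\|\Pi F^t\|\le Cb_t$.

For $\rho>1$, let $t_L$ be the first $t$ with $b_t\ge L$. Then $b_{t_L}\asymp L$ and $t_L\asymp\log L$. Since $\gamma=\rho^{-\theta}$,
$$\gamma^{t_L}L^p\asymp L^{p-\theta}(\log L)^{(J-1)\theta}. \tag{10}$$

### C.1 Auxiliary Lemmas for Theorem 2

**Lemma 4.** *A reward satisfying Assumption 2 exists.*

*Proof.* Choose $K$ with $F_K=F+BK$ stable. Let $\Omega=\sum_t\gamma^t(F_K^t)^\top F_K^t$, so that $\Omega-\gamma F_K^\top\Omega F_K=I$. With $u=a-Ks$, define
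$$r_0=-\kappa|u|^2-s^\top\Omega s+\gamma(Fs+Ba)^\top\Omega(Fs+Ba).$$
This equals $-|s|^2-\kappa|u|^2+O(|s||u|+|u|^2)$, so it is negative definite for large $\kappa$. The function $-s^\top\Omega s$, plus a suitable constant, solves the Bellman equation in Lemma 1(a). The policy is therefore $N(Ks,I/(2\kappa))$. ∎

**Lemma 5.** *Suppose $\gamma\rho^p<1$, and fix $c'>0$. For large $L$,*
$$\Psi(c'L^2)\le\begin{cases}Ce^{-cL^2},&\rho<1,\\ C\exp(-cL^{1/J}),&\rho=1,\\ C\gamma^{t_L}L^p,&\rho>1.\end{cases}$$

*Proof.* If $\rho<1$, the sequence $\sigma_t$ is bounded.

If $\rho=1$, then $\sigma_t^2\le C(1+t)^{2J-1}$. Treating $1+t\ge L^{1/J}$ and $1+t<L^{1/J}$ separately gives
$$\gamma^{t/2}e^{-c'L^2/\sigma_t^2}\le C\exp(-cL^{1/J}).$$
The remaining factors $\gamma^{t/2}\sigma_t^p$ are summable.

If $\rho>1$, then $\sigma_t\le Cb_t$. We also have $b_{t_L+j}\le CLb_j$, and $b_{t_L-j}\le CL\rho^{-j}$ for $j\le t_L$. Therefore
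$$\Psi(c'L^2)\le C\gamma^{t_L}L^p\Big[\sum_{j\ge0}\gamma^jb_j^p+\sum_{j\ge1}\gamma^{-j}e^{-c\rho^{2j}}\Big].$$
Both series converge. ∎

**Lemma 6 (Policy estimation).** *There are $c_3,c_4>0$ and an estimator $\hat r\in\mathcal R_p$ such that, with $L=c_3\sqrt{\log n}$ and $n$ large,*
$$\sup_{r\in\mathcal R_p}\mathbb E_r\sup_{[-L,L]^D}|\log\pi_{\hat r}-\log\pi_r|\le Cn^{-c_4}.$$

*Proof.* Let $f_r$ be the density of $Z_0$, and let $Q=r+\gamma PV_r$. Lemma 1 gives $-C\langle z\rangle^2\le Q\le C-c|z|^2$. We also have $|\nabla Q|\le C\langle z\rangle^2$. For the term $r$, this follows from Taylor's formula and the definition of $\mathcal R_p$. For $PV_r$, it follows by differentiating the Gaussian density.

Hence $|\nabla e^{V_r}|\le\int|\nabla_sQ|e^Qda\le C$. Since $\pi_r=e^{Q-V_r}$, there is $C_1$ such that, for all $L\ge1$,
$$f_r\ge e^{-C_1L^2},\qquad |\nabla f_r|\le e^{C_1L^2}\qquad\text{on }[-L,L]^D .$$

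Let $\beta=1/(4D)$. Partition the cube into equal cells of side $w\asymp n^{-\beta}$. Let $\hat f$ be the histogram density of the $n$ initial state-action pairs. The variances of the cell frequencies sum to at most $1/n$. So the expected largest error in a cell frequency is at most $n^{-1/2}$. In the supremum norm on the cube,
$$\mathbb E_r\|\hat f-f_r\|\le Cwe^{C_1L^2}+w^{-D}n^{-1/2}\le Ce^{C_1L^2}n^{-\beta}.$$

Fix a sequence in $\mathcal R_p$ whose densities are dense in $\{f_r:r\in\mathcal R_p\}$ for this norm. Let $\hat r$ be its first member that comes within $1/n$ of minimizing $\|\hat f-f_{\hat r}\|$. Then $\|f_{\hat r}-f_r\|\le2\|\hat f-f_r\|+1/n$. The lower bound on the densities gives
$$\mathbb E_r\|\log\pi_{\hat r}-\log\pi_r\|\le Ce^{2C_1L^2}n^{-\beta}.$$
Take $L^2=\beta\log n/(4C_1)$. ∎

**Lemma 7 (Information in a penalty).** *Let $\eta(z)$ be continuous, with $0\le\eta\le C\langle z\rangle^2$, and let $\tilde r=r_0-\eta$. Consider independent demonstrations of fixed lengths, started from $N(0,I)$, with $N$ decisions in total. Their laws satisfy*
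$$\mathrm{KL}(\mathbb P_{r_0}\|\mathbb P_{\tilde r})\le\frac{N}{1-\gamma}\,\sup_t\mathbb E_{r_0}\eta(Z_t).$$

*Proof.* Write $\pi_0=\pi_{r_0}$. The reward $\tilde r$ is admissible, and $V_{\tilde r}\le V_{r_0}$. Keeping only the first term in Lemma 1(b) gives
$$\mathrm{KL}\big(\pi_0(s,\cdot)\|\pi_{\tilde r}(s,\cdot)\big)\le V_{\tilde r}(s)-V_{\tilde r}^{\pi_0}(s)\le V_{r_0}^{\pi_0}(s)-V_{\tilde r}^{\pi_0}(s)=\sum_t\gamma^t\,\mathbb E_s^{\pi_0}\eta(Z_t).$$
Integrate this against the law of each observed state under $\pi_0$. The Markov property and the chain rule for KL divergence give the result. ∎

**Lemma 8 (Approximate bubbles).** *Suppose $\rho\ge1$ and $\gamma\rho^p<1$. For every large $L$, there are $r_0+h\in\mathcal R_p$ and a continuous function $\eta$, with $0\le\eta(s)\le|s|^p\mathbf 1\{|s|>L\}$, such that $\pi_{r_0+h}=\pi_{r_0-\eta}$ and*
$$\|h\|_{L^1(\mathbb B)}\ge\begin{cases}\exp(-CL^{1/J}),&\rho=1,\\ c\,\gamma^{t_L}L^p,&\rho>1.\end{cases}$$

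*Proof.* **Step 1: a direction of fastest escape.** There is a real unit vector $\ell\in\mathcal N$ with
$$|\ell^\top F^t|\asymp b_t\qquad\text{for all }t\ge0. \tag{11}$$
To see this, use complex Jordan coordinates for $F^\top$ on $\mathcal N$. Take a block of size $J$ with eigenvalue $\lambda$ of modulus $\rho$. Real vectors span the complexification, so some real $\ell$ has a nonzero last coordinate in this block. That coordinate of $(F^\top)^t\ell$ never vanishes. The first coordinate in the block is $\lambda^t$ times a polynomial in $t$ of degree exactly $J-1$. This proves (11).

Set $\tau_t^2=\sum_{i\le t}\ell^\top F^i\Sigma(F^i)^\top\ell$. Then $\tau_t\le C\sigma_t$. By (11), $\tau_t\asymp b_t$ if $\rho>1$, and $\tau_t^2\asymp(1+t)^{2J-1}$ if $\rho=1$.

**Step 2: the alternative reward.** Let $f(x)=|x|^p\chi(|x|/L)$ and $\eta_1(s)=f(\ell^\top s)$. Define
$$\phi=\sum_{t\ge0}\gamma^tP_0^t\eta_1,\qquad \psi(y)=\mathbb E\phi(y+W)=\sum_{t\ge0}\gamma^t\psi_t(y),$$
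where $\psi_t(y)=\mathbb Ef(\ell^\top F^ty+\tau_t\xi)$ and $\xi\sim N(0,1)$.

We have $0\le P_0^t\eta_1\le C\sigma_t^p\langle s\rangle^p$. Since $\Psi(0)<\infty$, both $\phi$ and $\psi$ are at most $C\langle\cdot\rangle^p$. The function $f$ satisfies the hypothesis of Lemma 3 with $\beta=p$, uniformly in $L$. Taking $A=\ell^\top F^t$ gives $\|\nabla^2\psi_t\|\le C\sigma_t^p$. The function $\psi$ is smooth, and summing second differences gives $\|\nabla^2\psi\|\le C$.

For a constant $\epsilon_0\in(0,1]$, set $\eta=\epsilon_0\eta_1$ and
$$h(s,a)=\epsilon_0\gamma\big[\psi(Fs)-\psi(Fs+Ba)\big].$$
Since $\ell^\top F^tBa_j=0$ for all $t$ and $j$, the function $h$ vanishes at every anchor. Thus $r_0+h\in\mathcal R_p$ for a small $\epsilon_0$ that does not depend on $L$. Moreover, $\phi-\gamma P_0\phi=\eta_1$, so
$$r_0+h=(r_0-\eta)+\epsilon_0(\phi-\gamma P\phi).$$
Lemma 1(c) gives the equality of policies.

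**Step 3: separation at one point.** Let $\mathsf n$ be the standard normal density. For $x,y\ge0$,
$$\partial_y\,\mathbb P(|y+\xi|>x)=2\mathsf n(x)e^{-y^2/2}\sinh(xy)\ge2x\,\mathsf n(x)\,ye^{-y^2/2}.$$
Integrating, and using symmetry in $y$, gives for all real $y$
$$\mathbb P(|y+\xi|>x)-\mathbb P(|\xi|>x)\ge2x\,\mathsf n(x)\big(1-e^{-y^2/2}\big).$$
Now $\mathbb Ef(Y)=\int_0^\infty f'(u)\,\mathbb P(|Y|>u)\,du$. We have $f'\ge0$ on $[0,\infty)$ and $\int_L^{2L}f'=(2L)^p$. With $\mu_t=\ell^\top F^tBa$, it follows that
$$\psi_t(Ba)-\psi_t(0)\ge cL^p\,\frac{L}{\tau_t}\,e^{-2L^2/\tau_t^2}\Big(1-e^{-\mu_t^2/(2\tau_t^2)}\Big)\ge0. \tag{12}$$
All terms have the same sign. Hence, for every $t$,
$$|h(0,a)|\ge\epsilon_0\gamma^{t+1}\big(\psi_t(Ba)-\psi_t(0)\big).$$

Controllability gives $\max_{i<d}|v^\top F^iB|\ge c|v|$ for every $v$. Apply this to $v^\top=\ell^\top F^{t_0}$. For each $t_0$, we obtain a time $t\in[t_0,t_0+d)$ and a unit vector $a$ with $|\mu_t|\ge cb_t$. Write $H=|h(0,a)|$.

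- If $\rho>1$, take $t_0=t_L$. Then $\tau_t\asymp L$ and $|\mu_t|\ge c\tau_t$. By (12), $H\ge c\gamma^{t_L}L^p$.
- If $\rho=1$, take $t_0=\lceil L^{1/J}\rceil$. Then $t\asymp L^2/\tau_t^2\asymp L^{1/J}$. The other factors in (12) are bounded below by a constant times a fixed power of $1/L$. Hence $H\ge\exp(-CL^{1/J})$.

**Step 4: separation in $L^1$.** We have $\nabla\psi(y)=\mathbb E[\phi(y+W)\Sigma^{-1}W]$. For $y$ in a fixed bounded set, the Cauchy–Schwarz inequality and the Gaussian tail bound give
$$|\nabla\psi(y)|\le C\sum_t\gamma^t\big(\mathbb Ef(\ell^\top F^ty+\tau_t\xi)^2\big)^{1/2}\le C\Psi(cL^2).$$
So $h$ is Lipschitz on $\mathbb B$ with constant $\Lambda=C\Psi(cL^2)$. Therefore $|h|\ge H/2$ at the points of $\mathbb B$ within distance $H/(2\Lambda)$ of $(0,a)$, and
$$\|h\|_{L^1(\mathbb B)}\ge cH\min\{1,H/\Lambda\}^D .$$
For $\rho>1$, Lemma 5 gives $H/\Lambda\ge c$. For $\rho=1$, it suffices to use $\Lambda\le C$. ∎

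### C.2 Proof of Theorem 2

The ball $\mathbb B$ has finite volume. It is therefore enough to prove the upper bounds for $q=\infty$ and the lower bounds for $q=1$.

**Upper bounds.** The estimator $r_0$ has bounded error, which settles the fourth case. In the other three cases, $\gamma\rho^p<1$.

Take $\hat r$ and $L$ from Lemma 6, and let $\varepsilon$ be the random log-policy error in that lemma. Put $\phi=V_{\hat r}-V_r$. Lemma 1(d) gives $|\phi|\le C\langle s\rangle^p$, and (1) gives
$$\hat r-r=\log(\pi_{\hat r}/\pi_r)+\phi-\gamma P\phi .$$
The left side vanishes at the anchors. For large $n$, it follows that $|\phi-\gamma P_{a_j}\phi|\le\varepsilon$ on $\{|s|\le L\}$. Apply Lemma 2 with $R=1$ and take expectations:
$$\mathbb E_r\|\hat r-r\|_{L^\infty(\mathbb B)}\le C\big(Ln^{-c_4}+\Psi(cL^2)\big).$$
Since $L=c_3\sqrt{\log n}$, Lemma 5 and (10) give the three upper bounds.

**Lower bounds.** We use Le Cam's two-point bound with Pinsker's inequality (Tsybakov, 2009, Chapter 2). If $r_0+h\in\mathcal R_p$ and $\mathrm{KL}(\mathbb P_{r_0}\|\mathbb P_{r_0+h})\le1/2$, then
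$$\mathcal M_n\ge\tfrac12\|h\|_{L^1(\mathbb B)}\big(1-\mathrm{TV}(\mathbb P_{r_0},\mathbb P_{r_0+h})\big)\ge\tfrac14\|h\|_{L^1(\mathbb B)}. \tag{13}$$
Under either sampling scheme in the theorem, the data contain at most $nT$ decisions.

*Case $\rho<1$.* Let $\zeta\ge0$ be a nonzero smooth function supported in $\mathbb B$, away from the sets $\{a=a_j\}$. Take $h=-c\zeta/n$ with $c$ small. Lemma 7 bounds the divergence by $1/2$, so (13) gives $\mathcal M_n\ge c/n$.

*Cases $\rho\ge1$ with $\gamma\rho^p<1$.* Take $h$ and $\eta$ from Lemma 8. By Assumption 2, the states under $\pi_{r_0}$ are centered Gaussian vectors with uniformly bounded covariance. Thus $\sup_t\mathbb E_{r_0}\eta(S_t)\le Ce^{-cL^2}$, and Lemma 7 gives
$$\mathrm{KL}(\mathbb P_{r_0}\|\mathbb P_{r_0+h})\le Cne^{-cL^2}.$$
This is at most $1/2$ for $L=C_2\sqrt{\log n}$ with $C_2$ large. Lemma 8, (10) and (13) give the second and third lower bounds.

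*Case $\gamma\rho^p\ge1$.* Take a nonzero $h\in\mathcal H$ from Theorem 1(ii), scaled so that $r_0+h\in\mathcal R_p$. The two data distributions coincide. Since $h$ is real-analytic, $\|h\|_{L^1(\mathbb B)}>0$, and (13) gives $\mathcal M_n\ge c$. ∎
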